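# Entropy conditions for blowups via large deviations in mean-field neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The McKean–Vlasov equation of an integrate-and-fire network can have many solutions once a finite fraction of neurons may spike together. For Poissonian dynamics, Papadopoulos and Taillefumier selected one solution by means of a buffer that conserves interactions, and compared this choice to an entropy condition for shocks. We determine which solutions large networks can follow, and at what exponential cost. We work on a finite time horizon, with i.i.d. initially active neurons, atomless refractory periods bounded away from zero, doubly stochastic weights that tend to zero, and thresholds that are monitored while impulses are delivered. Call a solution attainable if, with high probability, changing the random data of a vanishing fraction of neurons makes the network follow it. A solution is attainable in every sequence of such networks if and only if it conserves interactions and its buffer is never negative. It is attainable in some sequence with symmetric weights if and only if it conserves interactions and its buffer satisfies an integrated inequality of Oleinik type. It is attainable in some sequence if and only if it conserves interactions. These three classes are the zero sets of three relative-entropy functionals. The functionals give the exact exponential cost of following a prescribed time change, through any number of blowups, on expanders, on tori with a positive-definite long-range kernel, and on feedforward rings, respectively.

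## 1. Introduction

### 1.1. Background

An integrate-and-fire neuron spikes when its potential reaches a threshold, and each spike displaces the potentials of other neurons. In the mean-field limit, this feedback can make the firing rate diverge in finite time [2] and can make a finite fraction of the neurons spike at once. The limiting equation determines neither the time nor the size of such a synchronous event. For constant noise, Delarue *et al.* [5] obtained a rule of minimal jumps from the all-to-all network.

We consider the delayed Poissonian mean-field (dPMF) model of [20, 23, 25], in which the firing rate $f$ drives both the drift and the noise. The density of the distance to threshold formally obeys

$$\partial_tp=(\nu_1+\lambda_1f)\,\partial_xp+\tfrac12(\nu_2+\lambda_2f)\,\partial_x^2p+(f*P_\epsilon)\,\delta_\Lambda,\qquad p(t,0)=0,\tag{1.1}$$

where $P_\epsilon$ is the law of the refractory period and $\Lambda$ is the reset value. If $F$ denotes the cumulative firing rate, the clock $\sigma=\Phi(t)=\nu_2t+\lambda_2F(t)$ makes the noise intensity constant. A synchronous event is a jump of $\Phi$, that is, a flat section of its inverse $\Psi$. Different rules for ending these sections were proposed in [25] and [9].

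### 1.2. Motivation

Papadopoulos and Taillefumier [20] asked which rule is physical. They capped the rate of interaction, stored the surplus in a buffer, and proved that removing the cap selects a unique solution. They conjectured that this solution describes the finite network, and they likened their buffer to the entropy conditions of conservation laws.

For conservation laws, entropy conditions have a microscopic meaning. Jensen and Varadhan [13, 27] showed that the exclusion process follows a nonentropic solution of the Burgers equation only with exponentially small probability (see [22] for the complete large deviation principle). Our goal is a theory of this kind for blowups.

Such a theory has to account for connectivity. Equation (1.1) is the formal limit of every network in which each neuron receives many weak inputs of the same total weight. For regular interactions, the graph does not affect the limit [6], and on Erdős–Rényi graphs of large degree it does not affect the classical large deviations of [4] either [3]. Interactions through hitting times have been studied for finitely many populations [17] and on sparse graphs [10], and the order of excitatory and inhibitory impulses is known to matter in sparse networks [24]. We know of no earlier description of all the blowup solutions that networks can follow, nor of their costs.

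### 1.3. Results

Throughout, $\nu_1,\nu_2,\lambda_1,\lambda_2,\Lambda,\epsilon$ are positive, $p_0$ is any probability measure on $(0,\infty)$, and $P_\epsilon$ is an atomless probability measure on $[\epsilon,\infty)$. Let $\mathcal I$ be the set of nondecreasing, $(1/\nu_2)$-Lipschitz functions $\Psi$ on $\mathbb R^+$ with $\Psi(0)=0$. We write $\Phi(t)=\inf\{\sigma:\Psi(\sigma)>t\}$ and $\Phi(0^-)=0$, and $\|\cdot\|$ is the uniform norm.

**Definition 1.1.** The *data* $\omega$ of a neuron are an initial value $x_0\sim p_0$, Wiener processes $(W_m)_{m\ge0}$, and refractory periods $(s_m)_{m\ge1}$ of law $P_\epsilon$, all independent. Their joint law is $P$. The neuron *driven by* $\Psi\in\mathcal I$ is activated at the clock value $b_0=0$. After its activation at $b_m$, it follows

$$Y_\sigma=x_m-W_m(\sigma-b_m)-\int_{b_m}^\sigma\mu,\qquad \mu=\frac{\lambda_1}{\lambda_2}+\Big(\nu_1-\frac{\lambda_1\nu_2}{\lambda_2}\Big)\frac{d\Psi}{d\sigma},\tag{1.2}$$

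where $x_m=\Lambda$ for $m\geq1$. It spikes at the first zero $\zeta_{m+1}$ of $Y$ and is activated again at $b_{m+1}=b(\zeta_{m+1},s_{m+1};\Psi)$, where

$$b(\zeta,s;\Psi)=\inf\{\sigma:\Psi(\sigma)\ge\Psi(\zeta)+s\}.$$

We set $n[\Psi](\sigma)=\#\{m:\zeta_m\le\sigma\}$. For a law $Q$ on the data, we set $G_Q[\Psi]=\mathbb E_Q\,n[\Psi]$, and $G[\Psi]=G_P[\Psi]$.

**Definition 1.2.** A *network* consists of $N$ neurons with independent data and a doubly stochastic matrix $k$. Each neuron follows (1.2) as a function of its own clock. Emitted spikes wait in a common queue.

- While the queue is empty, real time runs and all clocks increase at rate $\nu_2$.
- Otherwise, real time is stopped and the oldest spike is delivered. If it comes from neuron $j$, the clock of each neuron $i$ increases linearly by $\lambda_2k_{ij}$ over one unit of an auxiliary time.

We denote by $\Phi_i(t)$ the clock of neuron $i$ after all deliveries at real time $t$, and by $\Psi_i\in\mathcal I$ its inverse, which is the function used in (1.2). A *mean-field sequence* is a sequence of networks with $N\to\infty$ and $\max_{i,j}k_{ij}\to0$.

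A spike thus produces Gaussian impulses of mean $-\lambda_1k_{ij}$ and variance $\lambda_2k_{ij}$, as in [20]. The difference is that the threshold is monitored during each impulse, as it is when impulses pass through a buffer. Three kinds of mean-field sequences will play a special role.

- *Expanders* satisfy $\|k-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|_{\rm op}\to0$. Examples are complete graphs and nonbipartite Ramanujan graphs of diverging degree.
- *Kac tori* have neurons on $(\mathbb Z/L\mathbb Z)^d$, $d\ge1$, and weights $k_{ij}$ proportional to $K((i-j)/R)$. Here $K$ is a continuous, even, compactly supported probability density, $R\to\infty$, and $L/R\to\infty$.
- *Feedforward rings* are synfire chains [8] closed into a loop. They have equal layers, whose number and size both diverge, and each neuron receives equal weights from the preceding layer.

Fix a horizon $T>0$. Set $B=\lfloor1+2T/\epsilon\rfloor$, which bounds the number of spikes of a neuron up to time $2T$, and $\Sigma=\nu_2T+\lambda_2B$. The functions $\Psi_i\wedge T$ belong to the compact set $\mathcal I_T=\{\Psi\in\mathcal I:\Psi=T\text{ on }[\Sigma,\infty)\}$. Our admissibility conditions bear on the excess function of [20], which measures the content of the buffer.

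**Definition 1.3.** Let $\Psi\in\mathcal I_T$, and let $G$ be continuous and nondecreasing with $G(0)=0$. Set

$$D(\sigma)=G(\sigma)+\big(\nu_2\Psi(\sigma)-\sigma\big)/\lambda_2 .$$

The pair $(\Psi,G)$ satisfies

- **(C)** if $D(\Phi(t))=0$ for all $t<T$;
- **(E)** if (C) holds and $\int_\sigma^{\Phi(t)}D\ge0$ for all $t<T$ and $\sigma\in[\Phi(t^-),\Phi(t)]$;
- **(B)** if (C) holds and $D\ge0$ on $[\Phi(t^-),\Phi(t)]$ for all $t<T$.

We call $\Psi$ a *conservative*, *entropy*, or *buffered solution* if $(\Psi,G[\Psi])$ satisfies (C), (E), or (B), respectively. For $\bullet\in\{\mathrm C,\mathrm E,\mathrm B\}$, and with $H$ the relative entropy, we define

$$J_\bullet(\Psi)=\inf\big\{H(Q\,|\,P):Q\ll P,\ (\Psi,G_Q[\Psi])\text{ satisfies }(\bullet)\big\}.$$

Condition (C) states that $\Phi=\nu_2t+\lambda_2F$ with $F=G\circ\Phi$, so that no interaction is lost. Condition (B) is equivalent to the running-supremum equation of [20]:

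$$\nu_2\Psi(\sigma)=\sup_{s\le\sigma}\big(s-\lambda_2G(s)\big)\qquad\text{as long as }\Psi(\sigma)<T.\tag{1.3}$$

Condition (E) allows the buffer to be overdrawn, provided its integral from any point to the end of the blowup is nonnegative. It is a one-sided form of Oleinik's chord condition [19] for the primitive of $s-\lambda_2G(s)$.

Clearly $J_{\rm C}\le J_{\rm E}\le J_{\rm B}$. By Pinsker's inequality, $J_\bullet$ vanishes exactly on the solutions of the corresponding kind.

We measure the distance between a network and a clock by $d_N(\Psi)=N^{-1}\sum_i\|\Psi_i\wedge T-\Psi\|$. The lower cost of $\Psi$ is

$$\underline c(\Psi)=\lim_{\gamma\downarrow0}\liminf_{N\to\infty}-\frac1N\log\mathbb P\big[d_N(\Psi)<\gamma\big],$$

and the upper cost $\overline c(\Psi)$ is defined with $\limsup$ in place of $\liminf$. Our main result identifies these costs.

**Theorem 1.4.** *Let $\Psi\in\mathcal I_T$, and consider a mean-field sequence in the sense of Definition 1.2.*

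1. *In all cases, $J_{\rm C}(\Psi)\le\underline c(\Psi)\le\overline c(\Psi)\le J_{\rm B}(\Psi)$.*
2. *On expanders, $\underline c(\Psi)=\overline c(\Psi)=J_{\rm B}(\Psi)$.*
3. *If the matrices $k$ are symmetric, then $\underline c(\Psi)>0$ unless $\Psi$ is an entropy solution. If they are also positive semidefinite, then $\underline c(\Psi)\ge J_{\rm E}(\Psi)$.*
4. *On Kac tori, $\overline c(\Psi)\le J_{\rm E}(\Psi)$. If $K$ has a nonnegative Fourier transform, then $\underline c(\Psi)=\overline c(\Psi)=J_{\rm E}(\Psi)$.*
5. *On feedforward rings, $\underline c(\Psi)=\overline c(\Psi)=J_{\rm C}(\Psi)$.*

Say that $\Psi$ is *attainable* in a mean-field sequence if, for every $\gamma>0$, with probability tending to one, the data of at most $\gamma N$ neurons can be changed so that $d_N(\Psi)<\gamma$. The change may depend on the realization. The question of which solutions are physical then has the following answer.

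**Theorem 1.5.** *Let $\Psi\in\mathcal I_T$.*

1. *$\Psi$ is attainable in every mean-field sequence if and only if it is a buffered solution. No other clock is attainable on expanders.*
2. *$\Psi$ is attainable in some mean-field sequence with symmetric weights if and only if it is an entropy solution. It is then attainable on all Kac tori.*
3. *$\Psi$ is attainable in some mean-field sequence if and only if it is a conservative solution. It is then attainable on all feedforward rings.*

On expanders, Theorem 1.4 gives a full large deviation principle for the population activity. Let $\bar\Psi_N$ be the inverse of the mean clock $N^{-1}\sum_i\Phi_i$.

**Corollary 1.6.** *On expanders, $\bar\Psi_N\wedge T$ satisfies a large deviation principle in $\mathcal I_T$ with speed $N$ and good rate function $J_{\rm B}$. In particular, it concentrates exponentially fast on the set of buffered solutions.*

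By [20, Section 3.4], the buffered solution is unique when $p_0$ has a density that is $O(x)$ near zero and $P_\epsilon$ has a smooth density and finite variance. In that case, Corollary 1.6 and Lemma 2.1 give propagation of chaos toward it for the delivery rule of Definition 1.2.

**Remark 1.** The scope of these results deserves three comments.

1. The three classes are different. A single buffered blowup with nonzero excess at a positive time gives rise to a continuum of entropy solutions (Proposition 6.1). For strong coupling, an entropy solution can fire at a rate of order $1/\epsilon$ while the buffered rate stays bounded as $\epsilon\downarrow0$ (Proposition 6.2).
2. For fixed $\Psi$, the constraints in Definition 1.3 are linear in $Q$. Each cost is therefore a convex minimization over the law of a single neuron.
3. Outside of expanders, we do not determine which zero-cost solution an unperturbed network typically follows. We also do not compute the cost of spatially varying clocks, or the exact cost for symmetric weights that are not positive semidefinite.

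### 1.4. Methodology and innovation

The lower bounds on the cost come from causality. With symmetric weights, the later of two spikes always reaches the other neuron after that neuron has fired. Summing this loss over pairs gives (E). The same use of symmetry underlies the bound $1/2$ on contagion thresholds in [16].

The upper bounds are harder. Resets destroy monotonicity, and we have no uniqueness theory for the mean-field equation after an arbitrary change of measure. We avoid this difficulty by taking the clock values of the spikes as coordinates. In these coordinates the dynamics is monotone, and all nonmonotone effects move into a product likelihood. A slight slowing of real time then makes this likelihood stable under small errors in the clocks.

Blowups with an overdrawn buffer are started from $o(N)$ seed neurons. The principle that a seed invades a spatial system when it lowers a potential is not new. It underlies the Maxwell construction for Kac interactions [14], threshold saturation in coding theory [28], and the droplet picture of disordered spinodals [18]. Our Lemma 4.2 is a version of it.

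### 1.5. Structure of the manuscript

Section 2 collects facts on single neurons and gives the likelihood of a network. Section 3 bounds the costs from below. Section 4 realizes admissible clocks when the spike clocks are prescribed. Section 5 converts this construction into upper bounds on the costs and proves the main results. Section 6 compares the three classes of solutions. Section 7 contains the proofs of three technical lemmas.

## 2. Background on time-changed neurons and networks

This section describes how a neuron depends on its clock (Section 2.1) and expresses the law of a network through its spike clocks (Section 2.2). Events and infima that range over $\mathcal I$ are universally measurable, and we complete all measures.

### 2.1. A neuron driven by a prescribed clock

For every $\Psi\in\mathcal I$, the drift $\mu$ in (1.2) lies between $\lambda_1/\lambda_2$ and $\nu_1/\nu_2$. We write $\mu_+$ for the larger of the two.

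**Lemma 2.1.** *Let $\Psi\in\mathcal I$. The spike clocks have no atoms, so $G_Q[\Psi]$ is continuous for $Q\ll P$. For each $\sigma$, the event*

$$\mathcal E_\gamma(\sigma)=\big\{n[\tilde\Psi](\sigma)\ne n[\Psi](\sigma)\text{ for some }\tilde\Psi\in\mathcal I\text{ with }\|\tilde\Psi-\Psi\|\le\gamma\big\}$$

*has probability tending to zero as $\gamma\downarrow0$. Consequently, $\Psi\mapsto G[\Psi]$ is continuous for locally uniform convergence.*

*Proof.* Given $b_m<\sigma$, the right side of (1.2) is a nondegenerate Gaussian variable, so $P[\zeta_{m+1}=\sigma]=0$.

Two further properties hold almost surely. Each path (1.2), if continued, takes negative values immediately after its first zero, because its drift is bounded. No reset time $\Psi(\zeta_m)+s_m$ equals $\sup\Psi$ or one of the countably many levels at which $\Psi$ is flat, because $P_\epsilon$ is atomless.

On this event, induction on $m$ shows that $b_m$ and $\zeta_m$, viewed in $[0,\infty]$, are continuous at $\Psi$. This proves the claim on $\mathcal E_\gamma(\sigma)$. The last claim follows from bounded convergence and monotonicity in $\sigma$. ∎

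For $\Sigma'\le2\Sigma$, a *list* is an increasing sequence $z=(\zeta_1,\dots,\zeta_m)$ in $(0,\Sigma']$ with $0\le m\le B$. Densities of lists are taken with respect to the sum over $m$ of the Lebesgue measures. The list of spike clocks of a neuron driven by $\Psi$ has density

$$\rho_{\Sigma'}(z;\Psi)=f_0(\zeta_1;\Psi)\prod_{l<m}f_1(\zeta_l,\zeta_{l+1};\Psi)\;r(z,\Sigma';\Psi).\tag{2.1}$$

Here $f_0$ is the density of the first spike clock, $f_1(\zeta,\cdot\,;\Psi)$ is the density of the next one after a spike at $\zeta$, and $r$ is the probability of no further spike up to $\Sigma'$. For the empty list, $\rho=r$.

Set $h_0(u,x)=xu^{-3/2}e^{-x^2/2u}$ for $u>0$, and $h_0=0$ otherwise. We write $\asymp$ for equality up to positive multiplicative constants. The next lemma is proved in Section 7.1.

**Lemma 2.2.** *The densities in (2.1) exist, and the following hold for clock values in $(0,2\Sigma]$, with constants independent of $\Psi\in\mathcal I$.*

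1. *$f_1(\zeta,\sigma;\Psi)\asymp\int h_0\big(\sigma-b(\zeta,s;\Psi),\Lambda\big)P_\epsilon(ds)$ and $r\asymp1$.*
2. *$f_0(\sigma;\Psi)\asymp\bar h(\sigma)$, where $\bar h$ is positive and continuous and $\sigma^{3/2}\bar h(\sigma)$ is nondecreasing.*
3. *$\rho_{\Sigma'}(z;\Psi)$ is jointly lower semicontinuous in $(z,\Psi,\Sigma')$.*

### 2.2. Networks in the coordinates of their spike clocks

Given lists $\mathbf z=(z_1,\dots,z_N)$ with counting functions $n_j$, we can run the procedure of Definition 1.2 without any potentials: neuron $j$ spikes whenever its clock reaches a point of $z_j$. This defines clocks $\Phi_i[\mathbf z]$, with inverses $\Psi_i[\mathbf z]$, which satisfy

$$\Phi_i(t)=\nu_2t+\lambda_2\sum_jk_{ij}\,n_j(\Phi_j(t)).\tag{2.2}$$

The actual network is recovered by taking for $\mathbf z$ its own spike clocks.

**Lemma 2.3.** *If $\nu_2t+\lambda_2\sum_jk_{ij}n_j(U)\le U$ for all $i$, then $\Phi_i[\mathbf z](t)\le U$ for all $i$.*

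*Proof.* Suppose that some spike emitted up to time $t$ has a clock value above $U$, and consider the first one. Before it, each neuron $j$ has emitted at most $n_j(U)$ spikes, so all clocks are at most $U$. This is a contradiction. Hence $n_j(\Phi_j(t))\le n_j(U)$ for all $j$, and (2.2) concludes. ∎

The following formula is an instance of the likelihood formula for multivariate point processes [12].

**Lemma 2.4.** *Let $T'\le2T$ and $\Sigma'=\nu_2T'+\lambda_2B$. In a network, let $Z_i$ be the list of spike clocks in $(0,\Sigma']$ of the neuron with data $\omega_i$ driven by $\Psi_i\wedge T'$. Then $(Z_1,\dots,Z_N)$ has density*

$$\mathbf z\mapsto\prod_i\rho_{\Sigma'}\big(z_i;\Psi_i[\mathbf z]\wedge T'\big).$$

*Proof.* Run the network through time $T'$. Then keep real time stopped and raise the clocks to $\Sigma'$ one after another, with no further deliveries. This reveals all the $Z_i$.

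Condition on the labels and clock values of the first $m$ spikes emitted. All clocks then follow a deterministic course until the next spike. We claim that the $\omega_i$ remain independent, each being conditioned only on its own spike record up to its current clock value, under the part of $\Psi_i$ already constructed. This is clear for $m=0$.

If the claim holds for $m$, then the next spike clocks of the neurons along the deterministic course are independent and have densities. The next spike comes from $i$ at $\sigma$ exactly when the next spike clock of $i$ equals $\sigma$ and that of each $j\ne i$ exceeds the value of the clock of $j$ at that moment. This is a product of conditions on single neurons, which proves the claim for $m+1$. Its conditional density is a conditional spike density for $i$ times conditional survival probabilities for the other neurons.

Multiply these densities over $m$, and include the final survival probabilities. The factors belonging to each neuron telescope to (2.1). Since the order of emission is a function of $\mathbf z$, the formula follows. ∎

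## 3. Admissibility conditions from causality

This section proves all the lower bounds on $\underline c$ in Theorem 1.4. Section 3.1 derives conditions (C), (E), and (B) from deterministic realizations, and Section 3.2 combines them with Sanov's theorem.

### 3.1. Limits of deterministic realizations

The source of the entropy condition is an inequality that holds in every finite network with symmetric weights.

**Lemma 3.1.** *Let $k$ be symmetric. Take any set of spikes emitted up to time $t$. Write $(i,\zeta)$ for a spike of neuron $i$ at clock value $\zeta$, and $\Delta_i$ for the number of spikes of $i$ in the set. Then*

$$\sum_{(i,\zeta)}\big(\Phi_i(t)-\zeta\big)\ge\frac{\lambda_2}2\langle\Delta,k\Delta\rangle .$$

*Proof.* The quantity $\Phi_i(t)-\zeta$ is the increase of clock $i$ between the spike $(i,\zeta)$ and the end of the deliveries at time $t$. It includes $\lambda_2k_{ij}$ for each spike of a neuron $j$ in the set that is emitted no earlier, and this covers $(i,\zeta)$ itself. Each unordered pair of spikes therefore contributes at least $\lambda_2k_{ij}=\lambda_2k_{ji}$ to the sum. ∎

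In the rest of this section, $n_i=n[\Psi_i\wedge T]$ is evaluated at $\omega_i$, and $\hat G_N=N^{-1}\sum_in_i$.

**Proposition 3.2.** *Consider deterministic data along a mean-field sequence such that $d_N(\Psi)\to0$ and $\hat G_N\to G$ at all rational points, where $G$ is continuous. Then $(\Psi,G)$ satisfies* (C). *On expanders, it satisfies* (B). *For symmetric weights, it satisfies* (E) *provided that, for all rational $\sigma<\sigma'$,*

$$\liminf_N\frac1N\langle\Delta,k\Delta\rangle\ge\big(G(\sigma')-G(\sigma)\big)^2,\qquad\Delta_i=n_i(\sigma')-n_i(\sigma).\tag{3.1}$$

*Condition (3.1) is automatic for positive semidefinite weights.*

*Proof.* By monotonicity, $\hat G_N\to G$ locally uniformly. Let $t\in(0,T)$ be a continuity point of $\Phi$, and set $U=\Phi(t)$. If $\|\Psi_i\wedge T-\Psi\|\le\gamma$ with $\gamma$ small, then $\Phi(t-\gamma)\le\Phi_i(t)\le\Phi(t+\gamma)$. Hence $N^{-1}\sum_i|\Phi_i(t)-U|\to0$.

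*(i) Conservation.* Average (2.2) over $i$ and use that the columns of $k$ sum to one. In the limit, $U=\nu_2t+\lambda_2G(U)$. Right-continuity extends this identity to all $t<T$, which is (C).

*(ii) Expanders.* Let $\sigma<U$. The mean clock varies continuously during the procedure of Definition 1.2, so for large $N$ it equals $\sigma$ at some moment with real time $t'\le t$. At that moment, the vector of clocks is $u=\nu_2t'\mathbf 1+\lambda_2ky$, where the delivered amounts satisfy $0\le y_j\le n_j(u_j)\le B$. The expander property gives $N^{-1}\sum_j(u_j-\sigma)^2\to0$. Therefore

$$\sigma\le\nu_2t+\frac{\lambda_2}N\sum_jn_j(u_j)\longrightarrow\nu_2t+\lambda_2G(\sigma).$$

Letting $t\downarrow\Psi(\sigma)$ yields $D(\sigma)\ge0$ whenever $\Psi(\sigma)<T$.

*(iii) Symmetric weights.* Let $\sigma<\sigma'<U$ be rational. Apply Lemma 3.1 to the spikes emitted up to time $t$ with clock value above $\sigma$. After division by $N$, the left side converges to $\int_\sigma^U(G(s)-G(\sigma))\,ds$. All but $o(N)$ neurons have at least $n_i(\sigma')-n_i(\sigma)$ spikes in this set. Using (3.1), letting $\sigma'\uparrow U$, and writing $g=\nu_2t+\lambda_2G$, so that $g(U)=U$, we obtain

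$$\int_\sigma^U\big(g(s)-g(\sigma)\big)ds\ge\tfrac12\big(U-g(\sigma)\big)^2 .$$

Adding $\int_\sigma^U(g(\sigma)-s)\,ds$ to both sides gives

$$\int_\sigma^U\big(g(s)-s\big)ds\ge\tfrac12\big(\sigma-g(\sigma)\big)^2\ge0 .$$

This extends to all $\sigma\le\Phi(t)$ by continuity, and to all $t<T$ by right-continuity. On $[\Phi(t^-),\Phi(t)]$, the integrand equals $\lambda_2D$, which proves (E).

Finally, let $\bar\Delta$ be the mean of the $\Delta_i$. Then $\langle\Delta,k\Delta\rangle=N\bar\Delta^2+\langle\Delta-\bar\Delta\mathbf 1,k(\Delta-\bar\Delta\mathbf 1)\rangle$, which gives (3.1) when $k$ is positive semidefinite. ∎

### 3.2. Lower bounds on the cost

**Proposition 3.3.** *For every mean-field sequence, $\underline c\ge J_{\rm C}$. On expanders, $\underline c\ge J_{\rm B}$. For symmetric weights, part 3 of Theorem 1.4 holds.*

*Proof.* Fix $\Psi$, and let $\bar n_i$ denote $n[\Psi]$ evaluated at $\omega_i$. These functions are i.i.d.

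If $d_N(\Psi)<\gamma^2$, at most $\gamma N$ neurons have $\|\Psi_i\wedge T-\Psi\|>\gamma$. Any other neuron with $n_i(\sigma)\ne\bar n_i(\sigma)$ has $\omega_i\in\mathcal E_\gamma(\sigma)$. Lemma 2.1 and the binomial tail bound show that, for all $\sigma$ and $\theta>0$,

$$\lim_{\gamma\downarrow0}\limsup_N\frac1N\log\mathbb P\Big[d_N(\Psi)<\gamma,\ \frac1N\sum_i|n_i(\sigma)-\bar n_i(\sigma)|\ge\theta\Big]=-\infty .\tag{3.2}$$

Let $\bullet$ stand for C in general, for B on expanders, and for E with positive semidefinite weights. Take $a<J_\bullet(\Psi)$, and let $Q$ satisfy $H(Q|P)\le a$. Then $(\Psi,G_Q[\Psi])$ violates $(\bullet)$. By Proposition 3.2 and a diagonal argument, there are a finite set $\mathcal S$ of rationals and $\theta>0$ such that, for large $N$, no data satisfy both

$$d_N(\Psi)<\theta\qquad\text{and}\qquad\max_{\mathcal S}\big|\hat G_N-G_Q[\Psi]\big|<2\theta .$$

Let $O_Q$ be the set of laws $Q'$ with $\max_{\mathcal S}|G_{Q'}[\Psi]-G_Q[\Psi]|<\theta$, and let $L_N$ be the empirical law of the data. By (3.2), the event $\{d_N(\Psi)<\gamma,\ L_N\in O_Q\}$ has an exponential rate that tends to infinity as $\gamma\downarrow0$.

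We now use Sanov's theorem in the topology generated by bounded measurable functions [7, Theorem 6.2.10]: $L_N$ satisfies a large deviation principle with good rate function $H(\cdot|P)$. The sets $O_Q$ are open in this topology, so finitely many of them cover the compact set $\{H(\cdot|P)\le a\}$. The probability that $L_N$ avoids their union is at most $e^{-aN+o(N)}$. Thus $\underline c(\Psi)\ge a$.

It remains to treat symmetric weights in general. Suppose that $\Psi$ is not an entropy solution. By Proposition 3.2 with $G=G[\Psi]$, there are a finite set $\mathcal S$ and $\theta>0$ such that, for large $N$, $d_N(\Psi)<\theta$ forces one of two things: either $|\hat G_N-G|\ge\theta$ at a point of $\mathcal S$, or the inequality in (3.1) fails by at least $\theta$ for a pair of points of $\mathcal S$.

By (3.2), we may replace $n_i$ by $\bar n_i$ and $\theta$ by $\theta/2$. The $\Delta_i$ are then i.i.d., so $\mathbb E\langle\Delta,k\Delta\rangle\ge N(\mathbb E\Delta_1)^2$. Changing one $\Delta_i$ changes the quadratic form by at most $2B^2$. By the bounded differences inequality, both events are exponentially unlikely. Hence $\underline c(\Psi)>0$. ∎

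## 4. Realization of admissible clocks with prescribed spikes

This section concerns the monotone system of Section 2.2. Section 4.1 states two tools, and Section 4.2 uses them to make every clock of a network follow a given admissible clock. We fix $T'\le2T$ and $\Sigma'=\nu_2T'+\lambda_2B$, and we understand (C), (E), and (B) with horizon $T'$.

### 4.1. Uniform averaging and droplets

The number of neurons may be more than exponential in the degree, in which case some neurons typically receive atypical inputs. The first lemma shows that all such fluctuations can be suppressed at no exponential cost. Its proof, in Section 7.2, follows Harvey's discrepancy argument [11].

**Lemma 4.1.** *Let $\tilde k$ be doubly stochastic $N\times N$ matrices whose largest entry tends to zero. Let $n_j$ be i.i.d. nondecreasing functions from $[0,\Sigma']$ to $[0,B]$, with a fixed law and a continuous mean. For every $\theta>0$,*

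$$\mathbb P\Big[\sup_{i,\sigma}\Big|\sum_j\tilde k_{ij}n_j(\sigma)-\mathbb E\,n_1(\sigma)\Big|\le\theta\Big]=e^{-o(N)} .$$

The second lemma, proved in Section 7.3, turns the entropy condition into a compactly supported subsolution.

**Lemma 4.2.** *Let $(\Psi,G)$ satisfy* (E), *and let $t<T'$, $U=\Phi(t)$, and $\delta>0$. Set $g(\sigma)=\nu_2t+\lambda_2G(\sigma\wedge U)+\delta$. For every kernel $K$ as in the definition of Kac tori, there is a continuous, compactly supported function $v\ge0$ on $\mathbb R^d$ such that $v\le K*g(v)$ and $v(0)\ge U$.*

### 4.2. Seeded networks

Let $(\Psi,G)$ satisfy (C). A *blowup interval* is a nonempty interval $(S,U)=(\Phi(t^-),\Phi(t))$ with $t<T'$. On $\{\Psi<T'\}$, the excess $D$ vanishes outside these intervals. Inside one of them,

$$\lambda_2D(\sigma)=\lambda_2\big(G(\sigma)-G(S)\big)-(\sigma-S)\ge-(\sigma-S).\tag{4.1}$$

Given $\delta>0$, call a blowup interval *long* if $U-S>\delta$. There are finitely many long intervals. The *compression* $\pi_\delta$ maps $(S+\delta/2,U]$ affinely and increasingly onto $(S+\delta/2,S+\delta]$ for each long interval, and fixes all other points. If a list has counting function $n$ and its image has counting function $n'$, then

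$$n'\ge n,\qquad n'(\Phi(t))=n(\Phi(t))\ \text{ for }t<T',\qquad n'(S+\delta)=n(U)\ \text{ for long intervals}.\tag{4.2}$$

We consider three cases:

- (a) $(\Psi,G)$ satisfies (B), and the mean-field sequence is arbitrary;
- (b) $(\Psi,G)$ satisfies (C), and the networks are feedforward rings;
- (c) $(\Psi,G)$ satisfies (E), and the networks are Kac tori.

In cases (a) and (b), set $\tilde k=k$. In case (c), partition the torus into boxes with sides of order $\sqrt R$, and let $\tilde k$ be the matrix that averages over each box. Call $\mathbf z$ *$\delta$-regular* if

$$\lambda_2\Big|\sum_j\tilde k_{ij}n_j(\sigma)-G(\sigma)\Big|\le\frac\delta2\qquad\text{for all }i\text{ and all }\sigma\le\Sigma'.$$

**Proposition 4.3.** *In each of the cases* (a)–(c), *and for every $\delta>0$, there is a set of $o(N)$ neurons, called seeds, with the following property for large $N$. If $\mathbf z$ is $\delta$-regular and $\mathbf z'$ is obtained from it by applying $\pi_\delta$ to the lists of the seeds, then*

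$$\max_i\big\|\Psi_i[\mathbf z']\wedge T'-\Psi\big\|\le4\delta/\nu_2 .$$

*Proof.* In case (a), we take no seeds. In case (b), the seeds form one layer. In case (c), choose a function $v$ from Lemma 4.2 for each long interval, and set $u^c_j=v((j-c)/R)$ for each site $c$. The seeds are the sites $j$ at which $u_j^0>0$ for one of these functions. Their number is $O(R^d)=o(N)$.

Regularity implies, for large $N$ and all $i$, that

$$\lambda_2\Big|\sum_jk_{ij}\big(n_j(u_j)-G(u_j)\big)\Big|\le\delta\tag{4.3}$$

for every constant vector $u$ with value in $[0,\Sigma']$. In case (c), (4.3) also holds for $u=u^c\wedge U$. Indeed, within a box, $k_{ij}$ varies by $o(R^{-d})$ and $u_j$ varies by $o(1)$, while the $n_j$ are monotone and $G$ is uniformly continuous.

Set $\tau=4\delta/\nu_2$ and $\Phi_i=\Phi_i[\mathbf z']$. It suffices to show that, whenever $t+\tau<T'$,

$$\Phi_i(t)\le\Phi(t+\tau)\quad\text{and}\quad\Phi_i(t+\tau)\ge\Phi(t)\qquad\text{for all }i.$$

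*(i) No clock is early.* Let $U=\Phi(t+\tau)$. By (4.2), (4.3), and (C),

$$\nu_2t+\lambda_2\sum_jk_{ij}n'_j(U)\le\nu_2t+\lambda_2G(U)+\delta=U-3\delta .$$

Lemma 2.3 gives $\Phi_i(t)\le U$.

*(ii) A late clock must lie deep inside a long interval.* Suppose that $w=\min_i\Phi_i(t+\tau)<\Phi(t)$. By (2.2) and (4.3), $w\ge\nu_2(t+\tau)+\lambda_2G(w)-\delta$. Since $\Psi(w)\le t$, this gives $\lambda_2D(w)\le-3\delta$.

In case (a), this is already a contradiction. Otherwise, (4.1) shows that $S+\delta<w<U$ for a long interval $(S,U)$, which occurs at some time $t_0\le t$. Write $M_j=n_j'(\Phi_j(t+\tau))$. By (4.2), every seed has $M_j\ge n_j(U)$. We show that all clocks have then reached $U$, which contradicts $w<U$.

*(iii) Rings.* If $M_j\ge n_j(U)$ throughout a layer, then by (2.2) and (4.3) the clocks in the next layer are at least $\nu_2t_0+3\delta+\lambda_2G(U)>U$. The property therefore passes from the seeds around the whole ring.

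*(iv) Tori.* Let $g$ and $v$ be associated with $(S,U)$. Call a site $c$ *covered* if $M_j\ge n_j(u_j^c\wedge U)$ for all $j$. The origin is covered, by the choice of the seeds. If $c$ is covered, then (2.2) and (4.3) give, for all $i$,

$$\Phi_i(t+\tau)\ge\sum_jk_{ij}\,g(u^c_j)+2\delta\ge u_i^c+\delta .$$

The last step holds for large $R$, because the Riemann sums converge uniformly to $K*g(v)\ge v$.

By uniform continuity of $v$, we have $u_i^c+\delta\ge u_i^{c'}$ for every lattice neighbor $c'$ of $c$, so $c'$ is covered too. Hence every site $c$ is covered, and $\Phi_c(t+\tau)\ge v(0)\ge U$. ∎

## 5. Upper bounds on the cost and proofs of the main results

We now insert Proposition 4.3 into the likelihood of Lemma 2.4. One obstacle remains: a small error in a clock can make a list violate the refractory period, which gives it zero likelihood. Section 5.1 removes this obstacle. Sections 5.2 and 5.3 complete the proofs.

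### 5.1. Slowing down real time

Fix $\Psi\in\mathcal I_T$ and $\eta\in(0,1]$. Define

$$\chi(\sigma)=\sigma+\eta\nu_2\Psi(\sigma),\qquad\Psi_\eta=(1+\eta)\,\Psi\circ\chi^{-1},\qquad T'=(1+\eta)T,\qquad\Sigma'=\chi(\Sigma).$$

Then $\Sigma'=\nu_2T'+\lambda_2B$, $\Psi_\eta\in\mathcal I$, and $\|\Psi_\eta-\Psi\|\le\eta T$. The map $\chi$ has derivative in $[1,1+\eta]$, and it is a translation on each blowup interval.

The excess function of $(\Psi_\eta,G\circ\chi^{-1})$ is $D\circ\chi^{-1}$. Hence this pair inherits each of (C), (E), and (B) from $(\Psi,G)$, with horizon $T'$. Below, $\pi_\delta$ is the compression associated with $\Psi_\eta$, and $\rho=\rho_\Sigma(\cdot\,;\Psi)$.

**Lemma 5.1.** *For lists $z$ with $\rho(z)>0$, set*

$$\vartheta_\eta(z)=1\wedge\inf\Big\{\frac{\rho_{\Sigma'}(\chi z;\tilde\Psi)}{\rho(z)}:\ \tilde\Psi\in\mathcal I,\ \|\tilde\Psi-\Psi_\eta\|\le\frac{\eta\epsilon}2\Big\}.$$

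*Then $\vartheta_\eta\ge c$ for a constant $c>0$ independent of $\eta$ and $z$, and $\vartheta_\eta\to1$ pointwise as $\eta\downarrow0$. For the same functions $\tilde\Psi$, we also have $\rho_{\Sigma'}(\pi_\delta\chi z;\tilde\Psi)\ge c_\delta\,\rho(z)$ with $c_\delta>0$.*

*Proof.* The convergence follows from part 3 of Lemma 2.2. For the lower bounds, we compare the at most $B+1$ factors of (2.1).

Let $\zeta<\zeta'$ be consecutive points of $z$, and let $s\ge\epsilon$ be such that $b=b(\zeta,s;\Psi)<\zeta'$. Let $\tilde\zeta$ be either $\chi\zeta$ or $\pi_\delta\chi\zeta$. In both cases, $\Psi_\eta(\tilde\zeta)=(1+\eta)\Psi(\zeta)$. Therefore

$$\tilde\Psi(\chi b)-\tilde\Psi(\tilde\zeta)\ge(1+\eta)s-\eta\epsilon\ge s .$$

The new activation clock $\tilde b=b(\tilde\zeta,s;\tilde\Psi)$ is thus at most $\chi b$, and $\chi\zeta'-\tilde b\ge\zeta'-b$.

If $\pi_\delta$ moves $\chi\zeta'$, then $\chi\zeta'\in(S+\delta/2,U]$ for a long interval. Since $\chi b$ is the first point at which $\Psi_\eta$ takes its value, $\chi b\le S$. Hence $\pi_\delta\chi\zeta'-\tilde b\ge\delta/2$.

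The function $h_0(\cdot,\Lambda)$ increases near zero, and it is positive and continuous on $(0,2\Sigma]$. So $h_0(u',\Lambda)\ge c\,h_0(u,\Lambda)$ if $u'\ge u$, and $h_0(u',\Lambda)\ge c_\delta h_0(u,\Lambda)$ if $u'\ge\delta/2$. By part 1 of Lemma 2.2, this controls the factors $f_1$ and $r$.

Part 2 of that lemma controls $f_0$, because $\zeta_1\le\chi\zeta_1\le2\zeta_1$ and $\pi_\delta$ only moves points within $[\delta/2,2\Sigma]$. ∎

### 5.2. Proof of Theorem 1.4

A kernel with a nonnegative Fourier transform gives positive semidefinite weights. In view of Proposition 3.3, it remains to prove the following. Suppose that $H(Q|P)<\infty$, and that $(\Psi,G_Q[\Psi])$ and the networks fall under one of the cases (a)–(c) of Section 4.2. Then $\overline c(\Psi)\le H(Q|P)$.

*(i) Choice of parameters.* Let $q$ be the density, under $Q$, of the list of spike clocks in $(0,\Sigma]$ of the neuron driven by $\Psi$. Relative entropy decreases under maps, so $\int q\log(q/\rho)\le H(Q|P)$.

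Fix $\gamma>0$. Choose $\eta\le1$ with $\eta T<\gamma/2$, and then $\delta$ with $4\delta/\nu_2\le\min(\eta\epsilon/2,\gamma/2)$. Let $q_A$ be $q$ conditioned on $\{|\log(q/\rho)|\le A\}$. Take $A$ so large that the mean counting function under $q_A$ is within $\delta/(4\lambda_2)$ of $G_Q[\Psi]$ on $[0,\Sigma]$, and that

$$\int q_A\log\frac{q_A}{\rho\,\vartheta_\eta}<a_\eta:=H(Q|P)-\int q\log\vartheta_\eta+\eta .$$

*(ii) A set of regular lists.* Sample $z_1,\dots,z_N$ independently from $q_A$. Let $\mathcal A$ be the event that the lists $\chi z_i$ are $\delta$-regular for $G_Q[\Psi]\circ\chi^{-1}$ and that

$$\sum_i\log\frac{q_A}{\rho\,\vartheta_\eta}(z_i)\le Na_\eta .\tag{5.1}$$

By Lemma 4.1, regularity has probability $e^{-o(N)}$. The summands in (5.1) are bounded and i.i.d., so (5.1) fails with exponentially small probability. Thus $\int_{\mathcal A}\prod_iq_A(z_i)\,d\mathbf z=e^{-o(N)}$.

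*(iii) Change of variables.* Let $\mathbf z'$ be obtained by applying $\pi_\delta\chi$ to the lists of the seeds and $\chi$ to all other lists. This map is injective and piecewise bi-Lipschitz. Its Jacobian is at least $e^{-o(N)}$, since there are $o(N)$ seeds.

For $\mathbf z\in\mathcal A$, Proposition 4.3 puts every $\Psi_i[\mathbf z']\wedge T'$ within $4\delta/\nu_2$ of $\Psi_\eta$. A network with spike clocks $\mathbf z'$ therefore has $d_N(\Psi)<\gamma$, and Lemma 5.1 applies to each of its neurons. By Lemma 2.4 and (5.1),

$$\mathbb P\big[d_N(\Psi)<\gamma\big]\ge e^{-o(N)}\int_{\mathcal A}\prod_i\rho(z_i)\vartheta_\eta(z_i)\,d\mathbf z\ge e^{-Na_\eta-o(N)} .$$

By Lemma 5.1 and dominated convergence, $a_\eta\to H(Q|P)$ as $\eta\downarrow0$. This proves the theorem. ∎

### 5.3. Attainable solutions and the population activity

*Proof of Theorem 1.5.* Suppose that $\overline c(\Psi)=0$. Then $A=\{d_N(\Psi)<\gamma\}$ has probability $e^{-o(N)}$ for each $\gamma>0$. In a product of $N$ probability spaces, the Hamming distance to a set $A$ exceeds $\gamma N$ with probability at most $e^{-\gamma^2N}/\mathbb P[A]$, by [26, Proposition 2.1.1]. Hence $\Psi$ is attainable. Parts 1, 4, and 5 of Theorem 1.4 now give all the sufficiency statements.

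Conversely, suppose that $\Psi$ is attainable. For the unchanged data, and for rational clock values, the following hold in probability as $N\to\infty$:

- the average of the $\bar n_i(\sigma)$ converges to $G[\Psi](\sigma)$;
- the fraction of the data lying in $\mathcal E_\gamma(\sigma)$ converges to $P[\mathcal E_\gamma(\sigma)]$, for each $\gamma$;
- inequality (3.1) holds for the $\bar n_i$, as in the proof of Proposition 3.3.

Changing $\gamma'N$ neurons changes each of these averages by $O(\gamma')$. A diagonal choice of realizations and changes, with $\gamma'\to0$, yields deterministic data for which $d_N(\Psi)\to0$ and all three properties persist. By Lemma 2.1, $N^{-1}\sum_i|n_i(\sigma)-\bar n_i(\sigma)|\to0$ for rational $\sigma$. Proposition 3.2 applies with $G=G[\Psi]$ and gives all the necessity statements. ∎

*Proof of Corollary 1.6.* By (2.2) and the expander property, the empirical variance of the $\Phi_i(t)$ tends to zero, uniformly in $t\le T$ and in the data. Apply this on a finite grid of times, and recall that all inverse clocks are $(1/\nu_2)$-Lipschitz. It follows that $d_N(\bar\Psi_N\wedge T)\to0$ uniformly in the data.

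Part 2 of Theorem 1.4 therefore gives matching upper and lower rates for $\bar\Psi_N\wedge T$ on shrinking balls. On a compact space, these imply the large deviation principle [7, Theorem 4.1.11]. ∎

## 6. Complementary results

Section 6.1 shows that the three classes of solutions differ. Section 6.2 shows that the difference can change the firing rate by an unbounded factor. Both use two ways of extending a function $\Psi$ that is known on $[0,\sigma_0]$, with $D(\sigma_0)=0$ for $G=G[\Psi]$ and with $t=\Psi(\sigma_0)<T$.

*Buffered continuation.* On the compact convex set of extensions of $\Psi$ in $\mathcal I_T$, consider the map whose value at $\sigma\ge\sigma_0$ is

$$T\wedge\nu_2^{-1}\max_{\sigma_0\le s\le\sigma}\big(s-\lambda_2G[\Psi](s)\big).$$

This map is continuous by Lemma 2.1, so it has a fixed point by Schauder's theorem. The fixed point satisfies (B) after $\sigma_0$. In particular, buffered solutions exist.

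*Minimizing jump.* Keep $\Psi$ equal to $t$ up to a minimizer $\sigma_1$, over $[\sigma_0,\infty)$, of

$$V_t(\sigma)=\int_{\sigma_0}^\sigma\big(s-\nu_2t-\lambda_2G[\Psi\wedge t](s)\big)ds .$$

Then $D(\sigma_1)=0$, and $\int_\sigma^{\sigma_1}D\ge0$ for $\sigma\in[\sigma_0,\sigma_1]$. Both kinds of extension thus preserve (E).

### 6.1. The three classes are distinct

**Proposition 6.1.** *Suppose that a buffered solution has a blowup at a time $t_1\in(0,T)$ during which $D$ is not identically zero. For every $t<t_1$ close enough to $t_1$, some entropy solution agrees with it before $t$ and has a strictly larger jump at $t$. Moreover, for some parameters, there are conservative solutions that are not entropy solutions.*

*Proof.* Let $(S,U)$ be the blowup interval at $t_1$, and take $\sigma_0=\Phi(t)$. By Lemma 2.1, $V_t(U)\to-\lambda_2\int_S^UD<0$ as $t\uparrow t_1$. The minimizing jump at $t$ is then nontrivial, and we follow it by a buffered continuation.

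For the second claim, take $p_0=\delta_\Lambda$ and fix the ratio $\lambda_1/\lambda_2$. This fixes $G[0]$, which is an inverse Gaussian distribution function. Choose $1/\lambda_2=\max_\sigma G[0](\sigma)/\sigma$, and let the maximum be attained at $\sigma_0>0$. Set $\Psi=0$ on $[0,\sigma_0]$, and take a buffered continuation. The result is a conservative solution. During its initial blowup, $D\le0$ and $D\not\equiv0$, so (E) fails. ∎

### 6.2. Entropy solutions can approach eternal blowups

An eternal blowup is the emission of infinitely many spikes per neuron in finite time. Excluding it was one of the purposes of the buffer in [20]. The next result shows that symmetric networks can approach it at no exponential cost as the refractory period shrinks. The proof of its first part adapts the cycle argument of [23] to distributed refractory periods.

**Proposition 6.2.** *Let $\nu_1=\nu_2=\nu$, $\lambda_1=\lambda_2=\lambda$, and $p_0=\delta_\Lambda$, and let $P_\epsilon$ be supported in $[\epsilon,2\epsilon]$. If $\lambda$ is large enough, depending only on $\Lambda$, then there are $C,\epsilon_0>0$, depending only on $(\nu,\lambda,\Lambda)$, such that the following hold for $\epsilon<\epsilon_0$, with $F=G[\Psi]\circ\Phi$.*

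1. *Every buffered solution satisfies $F(t)\le C(1+t)$ for $t<T$.*
2. *Some entropy solution satisfies $F(t)\ge t/(4\epsilon)$ for $t<T$.*

*Proof.* Here $\mu=1$. The clock time $\tau_x$ needed to spike from $x$ has mean $x$. The density $h$ of $\tau_\Lambda$ satisfies $h(0^+)=0$ and $h(u)=O(e^{-u/2})$.

*(i) Buffered solutions.* We have $dG/d\sigma=h*A$, where $A$ is the intensity measure of the activation clocks. Each unit interval has $A$-mass at most $C_0=1/\mathbb P[\tau_\Lambda>1]$.

Call $U$ *fresh* if $U=0$ or if $U$ ends a blowup interval of length at least $\lambda/4$. No activation occurs inside a blowup interval. Hence activations before a fresh $U$ contribute $O(e^{-\lambda/8})$ both to the active mass at $U$ and to $dG/d\sigma$ on $[U,\infty)$. For large $\lambda$, these contributions are at most $1/4$ and $1/(4\lambda)$.

Choose $u_0\le1$ with $C_0\sup_{[0,u_0]}h\le1/(4\lambda)$. Then $\lambda\,dG/d\sigma\le1/2$ on $[U,U+u_0]$. By (1.3), unless the horizon is reached,

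$$\Psi(U+u_0)\ge\Psi(U)+u_0/(2\nu).$$

If $4\nu\epsilon<u_0$, a mass of at least $3/4$ is therefore activated in $[U,U+u_0]$.

Choose $u_1$ with $\mathbb P[\tau_\Lambda\le u_1]\ge2/3$. Then $G(\sigma)-G(U)\ge1/2$ for $\sigma\ge U+1+u_1$. By (1.3), $\Psi$ is flat on $[U+1+u_1,U+\lambda/2]$, and this interval has length at least $\lambda/4$ for large $\lambda$.

A blowup interval has length at most $\lambda$, since a neuron spikes at most once in it. So a new fresh value occurs before $U+2\lambda$, after a real time of at least $u_0/(2\nu)$. This yields $F(t)\le\Phi(t)/\lambda\le2+4\nu t/u_0$.

*(ii) An entropy solution.* Make a minimizing jump at each time $2m\epsilon<T$, $m\ge0$, and use buffered continuations in between. Let $p$ be the distribution of the active neurons at the end of one of these minimizing jumps. Minimality gives

$$\lambda\int\mathbb E(u-\tau_x)_+\,p(dx)\le u^2/2\qquad\text{for all }u\geq0 .$$

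Taking $u=2(\Lambda+1)$ and using Jensen's inequality, we find $p((0,\Lambda+1])\le2(\Lambda+1)/\lambda$. This is at most $1/3$ for large $\lambda$.

The neuron can be realized with a single Wiener process $W$ in clock time. While it is active, $Y_\sigma\le\Lambda+\sup_{b\le\sigma}(W_b-W_\sigma-(\sigma-b))$. Hence $p((\Lambda+1,\infty))\le e^{-2}<1/6$.

At least half of the mass is thus refractory at each time $2m\epsilon$, and it has spiked during the preceding period of length $2\epsilon$. Summing gives $F(2m\epsilon)\ge(m+1)/2$, which proves the claim. ∎

## 7. Proofs

### 7.1. First-passage density bounds

*Proof of Lemma 2.2.* Let $\varphi_u$ be the centered Gaussian density of variance $u$. Let $a$ be a Lipschitz boundary with $a(0)=x>0$ and $-\mu_+\le a'\le0$. The first passage time of a Wiener process to $a$ has a continuous density $h$, which satisfies

$$h(u)=\frac{a(u)}u\varphi_u(a(u))-\int_0^u\frac{a(u)-a(v)}{u-v}\,\varphi_{u-v}\big(a(u)-a(v)\big)h(v)\,dv.\tag{7.1}$$

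See [21] for $C^1$ boundaries and [15] for boundaries with Hölder exponent above $1/2$. The strong Markov property gives Fortet's identity

$$\varphi_u(a(u))=\int_0^u\varphi_{u-v}\big(a(u)-a(v)\big)h(v)\,dv .$$

Combining the two, as is done for the upper bound in [20], we obtain

$$\Big|h(u)-\frac xu\,\varphi_u(a(u))\Big|\le\mu_+\,\varphi_u(a(u)).\tag{7.2}$$

Moreover, $c\,\varphi_u(x)\le\varphi_u(a(u))\le e^{\mu_+x}\varphi_u(x)$ for $u\le2\Sigma$.

*(i) Two-sided bounds.* Fix $X<\infty$. We claim that $h(u)\asymp h_0(u,x)$, uniformly in $x\le X$, $u\le2\Sigma$, and $a$. If $x\ge2\mu_+u$, this follows from (7.2).

Otherwise, $x=O(\sqrt u)$ and $h_0(u,x)\asymp xu^{-3/2}$. Apply the Markov property at time $u-v$, where $v=\theta u$ and $\theta\le1/2$ is a constant so small that $2\mu_+v\le\sqrt u$.

For the upper bound, the probability of surviving until $u-v$ is at most the corresponding probability without drift, which is $O(x/\sqrt u)$. By (7.2), the passage density at time $v$ from any starting point is $O(1/u)$.

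For the lower bound, compare with the process of constant drift $-\mu_+$. By the reflection principle and Girsanov's formula, that process survives until $u-v$ and ends in $[\sqrt u,2\sqrt u]$ with probability at least $cx/\sqrt u$. On this event, the actual process survives and ends in $[\sqrt u,C\sqrt u]$. From there, (7.2) gives a passage density of at least $c/u$ at time $v$. This proves the claim.

Taking $x=\Lambda$ and integrating over the refractory period gives the bound on $f_1$. The factor $r$ is at least the probability of surviving for a clock time $2\Sigma$ with drift $-\mu_+$, starting from $\Lambda$ or from $p_0$. This proves part 1.

For part 2, choose $X$ with $p_0([1/X,X])>0$, and set $\bar h(u)=\int_{(0,X]}h_0(u,x)\,p_0(dx)$. For a starting point $x>X$, (7.2) gives

$$h(u)\le C(1+x)\,e^{\mu_+x-(x^2-X^2)/(4\Sigma)}\,u^{-3/2}e^{-X^2/2u}\le C'\bar h(u).$$

Together with the claim, this shows that $f_0\asymp\bar h$.

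*(ii) Semicontinuity.* Fix $x$, and let the boundaries $a_l$ converge uniformly to $a$. The densities $h_l$ are uniformly bounded. The kernels in (7.1) converge pointwise and are $O((u-v)^{-1/2})$. Hence $\psi=\limsup_l|h_l-h|$ is bounded and satisfies

$$\psi(u)\le C\int_0^u(u-v)^{-1/2}\psi(v)\,dv,$$

which forces $\psi=0$. By (7.1) and uniform integrability, $h_l(u_l)\to h(u)$ whenever $u_l\to u>0$.

As in Lemma 2.1, $b(\zeta,s;\Psi)$ is continuous at a given $(\zeta,\Psi)$ for $P_\epsilon$-almost every $s$. Fatou's lemma now shows that $f_0$ and $f_1$ are lower semicontinuous. The factor $r$ is continuous, since the next spike clock converges almost surely and has no finite atoms. This proves part 3. ∎

### 7.2. Uniform averaging

*Proof of Lemma 4.1.* By monotonicity, it suffices to achieve accuracy $\theta/2$ on a fixed finite set of values of $\sigma$. For each row $i$ and integer $m$, let

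$$I_{i,m}=\{j:2^{-m-1}<\tilde k_{ij}\le2^{-m}\}.$$

We consider only the nonempty sets. They all have $m\ge m_0$, where $m_0\to\infty$. Let $A_{i,m}$ be the event that, for one of the chosen $\sigma$,

$$\Big|\sum_{j\in I_{i,m}}\tilde k_{ij}\big(n_j(\sigma)-\mathbb E\,n_j(\sigma)\big)\Big|>\frac\theta4\sum_{j\in I_{i,m}}\tilde k_{ij}+2^{-m/2}.$$

If none of these events occurs, the required accuracy holds for large $m_0$. Hoeffding's inequality gives

$$\mathbb P[A_{i,m}]\le C\exp\big(-c|I_{i,m}|-c\,2^{m/2}\big).\tag{7.3}$$

We apply the Lovász local lemma [1, Lemma 5.1.1]. It states that if $\mathbb P[A]\le x_A\prod_{A'\sim A}(1-x_{A'})$ for every event $A$, where $\sim$ is a dependency graph, then no event occurs with probability at least $\prod_A(1-x_A)$. Give $A_{i,m}$ the weight $4^{-m}$, and join two events when their index sets meet.

Since the columns of $\tilde k$ sum to one, each $j$ lies in at most $2^{m'+1}$ sets of level $m'$. The product over the neighbors of $A_{i,m}$ is therefore at least $\exp(-8|I_{i,m}|2^{-m_0})$. By (7.3), the hypothesis of the local lemma holds for large $m_0$. The resulting lower bound is $\exp(-2N\sum_{m\ge m_0}4^{-m})=e^{-o(N)}$. ∎

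### 7.3. Construction of droplets

*Proof of Lemma 4.2.* Extend $g$ by $g(0)$ to the negative half-line. Set $\Gamma(\sigma)=\int_0^\sigma g$ and $V(\sigma)=\sigma^2/2-\Gamma(\sigma)$. By (C), the maximum of $g$ is $\bar g=U+\delta$.

The excess vanishes outside the blowup intervals, so (E) implies $\int_\sigma^UD\ge0$ for all $\sigma\le U$. Since $\Psi\le t$ on $[0,U]$, it follows that $V(\sigma)\ge V(U)$ there. Also, $V$ is strictly decreasing on $[U,\bar g]$. Thus $\bar g$ is the unique minimizer of $V$ on $[0,\bar g]$.

The Legendre transform $\Gamma^*$ is convex and continuous on $[g(0),\bar g]$. For a cube $\Omega\subset\mathbb R^d$, minimize

$$\mathcal F(w)=\int_\Omega\Big(\Gamma^*(w)-\tfrac12\,w\,(K*w)\Big)$$

over measurable functions $w:\Omega\to[g(0),\bar g]$, extended by zero outside $\Omega$. A minimizer exists by weak compactness, because the first term is convex and the convolution is a compact operator on $L^2(\Omega)$.

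Set $v=K*w$. Since $K$ is even, minimality gives

$$\int_\Omega\big(\Gamma^*(w')-\Gamma^*(w)-(w'-w)\,v\big)\ge0$$

for every competitor $w'$. The function $y\mapsto\Gamma^*(y)-yv$ has the unique minimizer $g(v)$, so $w=g(v)$ almost everywhere on $\Omega$. As $g\ge0$, we have $w\le g(v)$ on all of $\mathbb R^d$, and hence $v\le K*g(v)$.

It remains to show that $v$ reaches $U$. We have $\int w\,(K*w)\le\int w^2$ and $\Gamma^*(w)\ge w^2-\Gamma(w)$, with equality in the latter at $w=\bar g$. Therefore, as $\Omega$ grows,

$$\int_\Omega V(w)\le\mathcal F(w)\le\mathcal F(\bar g\mathbf 1_\Omega)=|\Omega|\,V(\bar g)+o(|\Omega|).$$

The average of $w$ over $\Omega$ thus tends to $\bar g$, and so does that of $v$. For a large cube, $v\ge U$ at some point, which we translate to the origin. ∎
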